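# Input feature selection by nucleation: Langevin training with an ARD prior learns fixed sparse Boolean targets from logarithmically many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Göring et al. (2025) model feature learning by giving each of the $d$ input coordinates an adaptive weight decay, a rule known as automatic relevance determination (ARD). Their theorem on the benefit of ARD is static, uses infinite data, and assumes that the relevant coordinates have already separated from the rest. We prove that this separation happens during training, and determine when.

We study a two-layer ReLU network of width $\log^8 d\le N\le\mathrm{poly}(d)$, with all parameters trained together by Langevin dynamics. The ARD rule has shape $\alpha>1$ and a floor on the precisions, and training starts from its prior. The target is any fixed function of finitely many uniform bits. The noise $\kappa^2$ is a small enough constant times $1/\log d$, and the ridge vanishes slowly.

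For sample sizes barely above $\log d$, we find the limiting predictor at time $Nd^s$ for all but finitely many $s>0$. The learning curve is a staircase that ends at time $Nd^{\alpha\ell+o(1)}$, where $\ell$ is the leap of the target. At fixed accuracy, $O(\log d)$ samples and polynomially many gradient steps suffice. With isotropic weight decay and initialisation, the same network does no better than a constant from $o(d/\log d)$ samples. For $k$-sparse parity in our scaling, the critical noise is $\kappa_c^2=1/(2\alpha k\log d)$.

## 1 Introduction

A network that learns a function of a few of its many inputs has to discover which inputs these are. Göring, Mingard, Nam and Louis (2025) proposed a mechanism, *self-reinforcing input feature selection*, and modelled it with ARD (MacKay, 1996; Neal, 1996; Tipping, 2001). A coordinate whose weights have grown is penalised less, so its weights can grow further. In dimension $35$, their model closely follows the learning curves of networks trained by stochastic gradient Langevin dynamics (SGLD).

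Their Theorem 4.1 states that ARD makes the critical noise independent of the dimension. It concerns fixed points at infinite data, and assumes a dimension-independent gap between the relevant and irrelevant coordinates. This leaves open whether the gap ever appears, how long that takes, and how many samples it needs. We answer these questions for a version of the particle dynamics with which they solve their model.

### 1.1 Related work

Earlier results are of two kinds.

*(1) Dynamical results* follow gradient training. Networks learn $k$-sparse parity from $d^{O(k)}$ samples (Barak et al., 2022; Kou et al., 2024), and from $d\,\mathrm{polylog}(d)$ samples when $k=2$ (Glasgow, 2024). Mean-field Langevin dynamics needs about $d$ samples, with a time guarantee exponential in $d$ (Suzuki et al., 2023). Sparse initialisation allows width to replace samples (Edelman et al., 2023).

For general sparse targets, Abbe et al. (2022, 2023) introduced the leap and conjectured that it governs a sequence of plateaus of SGD. They proved upper bounds for classes of targets under layer-wise training. The leap is also the exponent of the correlational query complexity (Joshi et al., 2024). Bietti et al. (2023) derive plateaus for a two-timescale population gradient flow on Gaussian data. Zhu et al. (2025) analyse coordinate reweighting of kernels at polynomial sample sizes.

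*(2) Static results* describe a posterior. Physics calculations predict first-order transitions to feature learning (Rubin et al., 2024; Baglioni et al., 2026), and Ersoy and Wiesner (2026) link delayed learning to noise-driven escape from metastable phases. Gaussian processes with explicit subset priors select variables consistently in very high dimension (Jiang and Tokdar, 2021). For linear models, Yang et al. (2016) show that a Markov chain on subsets can sample such a posterior quickly.

We know of no earlier result on network training that combines arbitrary sparse targets, simultaneous training of both layers, a logarithmic sample size, and matching bounds for every plateau.

Our **contributions** are as follows. The positive results concern fixed targets on the hypercube, the dynamics of Section 2.1, and the scaling of Assumption 4.1 or its fixed-accuracy version.

- **The learning curve.** Below an explicit noise level, we identify the selected coordinates and the predictor on every plateau (Theorem 4.2). No initial symmetry breaking is assumed.
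- **The critical noise.** For parity, this noise level is sharp (Theorem 4.3).
- **An exponential separation.** With ARD, $O(\log d)$ samples suffice at fixed accuracy (Corollary 4.4). Isotropic weight decay fails with $o(d/\log d)$ samples (Proposition 3.1).

## 2 Theory: three levels of description (weights → radii → subsets)

Let $x$ be uniform on $\{\pm1\}^d$, let $\|\cdot\|$ be the $L^2$ norm, and put $\chi_T(x)=\prod_{j\in T}x_j$. The target is a non-constant function
$$y=\sum_{T\in\mathcal T}\hat y_T\chi_T,\qquad \hat y_T\ne0,\qquad S=\bigcup_{T\in\mathcal T}T,\qquad k=|S|.$$
The data are $P$ independent pairs $(x_\mu,Y_\mu)$ with $|Y|\le1$ and $\mathbb E[Y\mid x]=y(x)$. We write $v=\mathbb E(Y-y(x))^2$ for the label noise.

### 2.1 Weights: the ARD dynamics

Let $\phi$ be the ReLU and let $\theta=(a,b,W)$. The network and its loss are
$$f_\theta(x)=\frac{\sigma}{\sqrt N}\sum_{i=1}^Na_i\,\phi(w_i\cdot x+b_i),$$
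$$\mathcal L(\theta)=\frac1P\sum_\mu\big(f_\theta(x_\mu)-Y_\mu\big)^2+\iota\,\frac{\sigma^2}{NP}\sum_{i,\mu}a_i^2\,\phi(w_i\cdot x_\mu+b_i)^2 .$$
The choice $\iota=0$ is the usual square loss. The choice $\iota=1$ adds the self-energy term of Göring et al. All results hold for both.

The column $W_j\in\mathbb R^N$ collects the weights attached to coordinate $j$. Its *radius* is $r_j=|W_j|/\sqrt N$.

> **ARD dynamics**
> $$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t,\qquad U=U_0+\frac{\mathcal L}{2\kappa^2},\qquad \theta_0\sim\pi\propto e^{-U_0}. \tag{1}$$
> Here $U_0=\frac12|a|^2+\frac12|b|^2+\sum_jV(W_j)$, and the radial function $V$ is defined by
> $$\nabla V(W_j)=\rho_jW_j,\qquad \rho_j=\max\Big\{1,\ \frac{\alpha+N/2}{\alpha/d+Nr_j^2/2}\Big\}. \tag{2}$$
> **Interpretation.** The fraction in (2) is the ARD update of Göring et al. Where the floor is inactive, $e^{-V}$ is proportional to a multivariate Student density.

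With $\iota=1$, equation (1) is the continuous-time form of their particle algorithm with $N$ particles and biases, up to two changes. We floor the precisions at $1$ rather than $0$. We also start from the ARD prior rather than from a Gaussian. This initialisation is dense and treats all coordinates alike.

We call coordinate $j$ *active* if $r_j\ge\log^{-4}d$, and write $\mathrm{Act}$ for the set of active coordinates. A typical initial radius is of order $d^{-1/2}$.

### 2.2 Radii: integrating out the readout

Define the kernel
$$K_r(x,x')=\mathbb E\,\phi(w\cdot x+b)\,\phi(w\cdot x'+b),$$
with independent $w_j\sim\mathcal N(0,r_j^2)$ and $b\sim\mathcal N(0,1)$. Its eigenfunctions are the $\chi_T$, with eigenvalues $\lambda_T(r)$. Population kernel regression with ridge $\tau=\kappa^2/\sigma^2$ has minimiser $f_r^*$ and minimum $v+\Psi(r)$, where
$$f_r^*=\sum_{T\in\mathcal T}\frac{\lambda_T(r)}{\tau+\lambda_T(r)}\,\hat y_T\chi_T,\qquad \Psi(r)=\sum_{T\in\mathcal T}\frac{\tau\,\hat y_T^2}{\tau+\lambda_T(r)}. \tag{3}$$

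> **Interpretation** (made precise in Lemmas B.1 and B.3)
> - The data act on the radii through the potential $\Psi/(2\kappa^2)$.
> - The prior probability that a given coordinate is active is $d^{-\alpha+o(1)}$. All $N$ weights of a column can therefore grow together at a total cost of about $\alpha\log d$.

### 2.3 Subsets: leaps

For a set $A$ of coordinates, put
$$y_A=\mathbb E[y\mid x_A]=\sum_{T\in\mathcal T,\,T\subseteq A}\hat y_T\chi_T,\qquad \Lambda(A)=\|y-y_A\|^2 .$$
Call $A$ *$m$-closed* if no $T\in\mathcal T$ has $1\le|T\setminus A|\le m$.

Start from the empty set and repeatedly add any $T\in\mathcal T$ that brings at most $m$ new coordinates. By induction, every set produced lies inside every $m$-closed set. The procedure thus ends at the smallest $m$-closed set, which we call $A_m$. The *leap* (Abbe et al., 2023) is
$$\ell=\min\{m:A_m=S\}.$$
For example, $y=\frac13(x_1+x_1x_2x_3+x_1x_2\cdots x_6)$ has $A_1=\{1\}$, $A_2=\{1,2,3\}$ and $\ell=3$. A $k$-sparse parity has $\ell=k$.

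## 3 Problem: isotropic weight decay cannot select inputs from few samples

Without ARD, the dynamics is invariant under rotations. This is a known obstruction to learning sparse targets (Ng, 2004; Glasgow, 2024). We need it in the following form.

**Proposition 3.1.** *Replace all $\rho_j$ in (2) by one positive number, so that $W$ is initialised from an isotropic Gaussian. Let $N,\kappa,\sigma,t$ be arbitrary, and let $\bar f$ be $f_{\theta_t}$ clipped to $[-1,1]$. If $y$ is fixed and $P=o(d/\log d)$, then*
$$\mathbb E\|f_{\theta_t}-y\|^2\ \ge\ \mathbb E\|\bar f-y\|^2\ \ge\ \mathrm{Var}(y)-o(1).$$

*Proof.* See Appendix B.7. ∎

## 4 The learning curve of the ARD dynamics

### 4.1 Selection proceeds by leaps

**Assumption 4.1.** The target $y$, the shape $\alpha>1$ and a number $\zeta>0$ are fixed. As $d\to\infty$ along any sequence,
$$\kappa^{-2}=\zeta\log d,\qquad \tau\to0,\qquad \tau\log d\to\infty,\qquad \frac{P\tau^2}{\log d}\to\infty,$$
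and $N\ge\log^8d$, with $N,P\le d^{O(1)}$.

The ridge may vanish arbitrarily slowly, so $P/\log d$ may diverge arbitrarily slowly. One valid choice is $\tau=1/\log\log d$ and $P=\lceil\log d\,(\log\log d)^3\rceil$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and*
$$\zeta\min_{T\in\mathcal T}\hat y_T^2>2\alpha\ell. \tag{4}$$
*Fix $s>0$ with $s\notin\{\alpha,2\alpha,\dots,\ell\alpha\}$. Put $m=\min\{\lfloor s/\alpha\rfloor,\ell\}$ and $t=Nd^s$. With probability tending to one over the data and the dynamics (1):*

1. *$\mathrm{Act}(\theta_t)=A_m$.*
2. *$\|f_{\theta_t}-y_{A_m}\|=o(1)$.*
3. *At no time up to $t$ are more than $m$ coordinates of $S\setminus A_m$ active together.*

*In particular, the test error $\|f_{\theta_t}-y\|^2$ tends to $\Lambda(A_m)$. This limit is positive for $s<\alpha\ell$ and zero for $s>\alpha\ell$.*

*Proof.* See Appendices B.1–B.6. ∎

**The mechanism.** Thermal fluctuations make each coordinate active for a fraction $d^{-\alpha+o(1)}$ of the time. A coordinate that does not help to fit the target switches off within time $Nd^{o(1)}$. So $m$ given coordinates first become active together after time $Nd^{\alpha m+o(1)}$.

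If they complete a term $\chi_T$, the readout fits that term and the free energy of the data drops by $\frac12\zeta\hat y_T^2\log d$. By (4), this exceeds the prior cost $\alpha m\log d$, so the coordinates stay active. They are then available for later terms.

**Symmetry breaking is a finite-width effect.** Part 3 with $m=0$ shows that no relevant coordinate is active before time $Nd^{\alpha-\delta}$, for any fixed $\delta>0$. In this regime the separation of relevant coordinates is nucleated by fluctuations, after a wait proportional to the width.

### 4.2 The critical noise for parity

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $y=\hat y\,\chi_S$. Let $t=Nd^s$.*

- *If $\zeta\hat y^2>2\alpha k$, then $\|f_{\theta_t}-y\|\to0$ in probability for every fixed $s>\alpha k$.*
- *If $\zeta\hat y^2<2\alpha k$, then $\|f_{\theta_t}\|\to0$ in probability for every fixed $s>0$.*

*Proof.* See Appendix B.6. ∎

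The critical noise is therefore
$$\kappa_c^2=\frac{\hat y^2}{2\alpha k\log d}.$$
The dimension-free behaviour that Göring et al. obtain for their fixed-point equations thus holds for the dynamics (1) up to one logarithm.

### 4.3 Samples and gradient steps

**Corollary 4.4.** *Fix $y$, $\alpha>1$, $\zeta$ satisfying (4), $s>\alpha\ell$ and $\varepsilon>0$. There are constants $\tau,C>0$ with the following property. Take*
$$\kappa^{-2}=\zeta\log d,\qquad \sigma^2=\kappa^2/\tau,\qquad N=\lceil\log^8d\rceil,\qquad P=\lceil C\log d\rceil,\qquad t=Nd^s.$$
*For all large $d$, with probability at least $1-\varepsilon$, we have $\mathrm{Act}(\theta_t)=S$ and $\|f_{\theta_t}-y\|\le\varepsilon$. The same holds for the Euler discretisation of (1) with $d^{O(1)}$ steps.*

*Proof.* See Appendix B.7. ∎

The order $\log d$ is optimal for any algorithm. There are $\binom dk$ orthogonal parities and each binary label carries at most one bit, so Fano's inequality applies.

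As $\alpha\downarrow1$, the time exponent $\alpha\ell$ approaches the correlational query exponent $\ell$. This exponent refers to Langevin time. We do not claim an optimal number of Euler steps.

## 5 Conclusion

In the regime studied here, self-reinforcing input feature selection can be followed from initialisation to vanishing test error. ARD lowers the cost of trying a coordinate to $\alpha\log d$, the noise makes the trials, and the data retain the useful ones. This gives a logarithmic sample size and a staircase in time whose steps are the leaps of the target.

The results also limit the use of ARD as a model of ordinary SGLD. For $\log d\ll P\ll d/\log d$, the suitably tuned dynamics (1) learns, while its isotropic counterpart cannot.

The analysis is restricted to fixed targets, uniform Boolean inputs, $\alpha>1$ and $\kappa^2$ of order $1/\log d$. It uses both the precision floor and the initialisation from the prior. It does not settle the leap conjecture for ordinary SGD. The trade-off between samples and time at polynomially small noise remains open.

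## A Additional background

We use five standard facts.

**(F1) Reversible diffusions** (Fukushima et al., 2011). The potential $U$ is locally Lipschitz and $e^{-U}$ is integrable. Hence (1) defines a non-exploding diffusion, reversible for the posterior $\nu\propto e^{-U}$, with Dirichlet form $\mathcal E(g)=\int|\nabla g|^2d\nu$. If its law has density $h_t$ with respect to $\nu$ and $h_0$ is bounded, then
$$\|h_t\|_\infty\le\|h_0\|_\infty,\qquad 4\int_0^\infty\mathcal E(\sqrt{h_t})\,dt\le\log\|h_0\|_\infty .$$
For an open set $\mathcal D$, let $u_t(\theta)$ be the probability of staying in $\mathcal D$ up to time $t$, starting from $\theta$. For $t>0$, the function $u_t$ lies in the form closure of $C_c^\infty(\mathcal D)$, and $\frac d{dt}\int u_t^2d\nu=-2\mathcal E(u_t)$.

**(F2) Analyticity** (Stein, 1970; Davies, 1989, Section 1.4). For $0<\epsilon\le1$, a symmetric Markov semigroup extends to a holomorphic family of contractions on $L^{1+\epsilon}$, in a sector of half-angle at least $\epsilon$. Cauchy's formula gives
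$$\|\partial_th_t\|_{1+\epsilon}\le C\|h_0\|_{1+\epsilon}/(\epsilon t).$$

**(F3) Adding a drift** (Lehec, 2013). Let $B$ be a Brownian motion and let $\psi$ be adapted. The law of $B+\int\psi\,dt$ has relative entropy at most $\frac12\mathbb E\int|\psi|^2dt$ with respect to Wiener measure. By Pinsker's inequality, the total variation distance is at most $(\mathbb E\int|\psi|^2dt)^{1/2}$.

**(F4) Random signs** (Pinelis, 1994). For Euclidean vectors $v_j$ and independent uniform signs $\epsilon_j$,
$$\mathbb P\Big(\Big|\sum_j\epsilon_jv_j\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_j|v_j|^2}\Big).$$

**(F5) Kernel balls** (Bartlett and Mendelson, 2002). Suppose $K(x,x)\le M$, $|Y|\le1$ and $\tau\le1$. With probability at least $1-e^{-u}$, the empirical and population square losses differ by at most $C_M\tau^{-1}\sqrt{(1+u)/P}$, uniformly over $\|g\|_K^2\le1/\tau$.

The proofs also borrow three methods: path bounds for Dirichlet forms (Holley et al., 1989), inequalities with an exceptional set (Röckner and Wang, 2001), and the use of small entropy dissipation in place of mixing (Balasubramanian et al., 2022; Liu et al., 2024).

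## B Proofs

Assumption 4.1 is in force in B.1–B.6. Put $\beta=\kappa^{-2}=\zeta\log d$ and $Q=6s+4\zeta+20$. Note that $\beta\sigma^2=1/\tau=o(\beta)$ and $\sigma\to0$.

Constants $c,C$ do not depend on $d$, and all $o(1)$ terms are uniform. "With overwhelming probability" (w.o.p.) means that the failure probability is smaller than every power of $1/d$. We use three levels for the radii:
$$r_{\rm off}=d^{-1/2}\ \ll\ r_{\rm on}=\log^{-4}d\ \ll\ r_{\rm fit}=\log^{-2}(1/\tau)\ \ll\ 1 .$$

### B.1 The prior on the radii

Under $\pi$, the radii are independent with a common density $p$. They are independent of $a$, of $b$ and of the uniform directions $e_j=W_j/|W_j|$. We also write $p(I)$ for the probability of an interval $I$.

Put $q=1+\sum_jr_j^2$. Given a constant $M$, call $r$ *regular* if

- $\max_jr_j\le2$ and $q\le M$, and
- at least $d/M$ of the numbers $r_j^2$ lie in $[1/d,2/d]$.

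**Lemma B.1.** *The density $p$ is unimodal and decreases on $[r_{\rm off},\infty)$. It satisfies $p(z)\le Cd^{-\alpha}z^{-2\alpha-1}$ everywhere, with a matching lower bound on $[r_{\rm off},1]$. All moments of $r_j$ of fixed order are bounded, and $\mathbb Er_j^2\le C/d$.*

*There is a constant $M$ such that, with probability at least $1-d^{-Q-3}$, the vector $r$ is regular and stays regular when any $k+1$ entries are replaced by values in $[0,2]$.*

*Proof.* Put $\vartheta=2\alpha/(Nd)$. Polar coordinates and (2) give
$$-z(\log p)'(z)=\max\Big\{1+N(z^2-1),\ \ 2\alpha+1-\frac{(N+2\alpha)\vartheta}{z^2+\vartheta}\Big\}.$$
The right side increases in $z$, and is positive at $r_{\rm off}$ for large $N$. This proves the first claim.

On $(0,1]$ the second entry is the maximum, so
$$p(z)=c_d\,z^{-2\alpha-1}(1+\vartheta/z^2)^{-N/2-\alpha}.$$
For $z>1$ this expression is an upper bound. Its last factor lies between $c$ and $1$ for $z\ge r_{\rm off}$. For $z\le r_{\rm off}$ that factor is at most $C(dz^2)^{\alpha+1}$, because $(1+u/n)^n$ increases with $n$. Hence $c_d\asymp d^{-\alpha}$. This gives the bounds on $p$, and also $\mathbb Er_j^2\le C/d$ because $\alpha>1$.

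For $z\ge3/2$ we have $-(\log p)'(z)\ge cNz$. So the moments are bounded, and $\max_jr_j\le2$ w.o.p.

Now put $u=d^{-(\alpha-1)/(2\alpha)}$. Then $\mathbb P(r_j^2>u)\le Cd^{-(\alpha+1)/2}$. The probability that at least $n$ of the $r_j^2$ exceed $u$ is thus at most $(Cd^{-(\alpha-1)/2})^n$. This is below $d^{-Q-4}$ for a large constant $n$. For the remaining terms,
$$\mathbb E\exp\Big(u^{-1}\sum_jr_j^2\,\mathbf 1\{r_j^2\le u\}\Big)\le e^{C/u},$$
so their sum is at most $C+1$ w.o.p. This bounds $q$.

Finally, each $r_j^2$ lies in $[1/d,2/d]$ with probability at least $c$, so at least $cd/2$ of them do w.o.p. Enlarging $M$ allows for the replacement of $k+1$ entries. ∎

### B.2 The landscape of the radii

**Lemma B.2.** *For regular $r$:*

*(a) $\Psi(r)\ge\Lambda(\mathrm{Act})-o(1)$. More precisely, $\lambda_T(r)=o(\tau)$ whenever $T\not\subseteq\mathrm{Act}$.*

*(b) If $r_j\ge r_{\rm fit}$ for all $j\in A$, then $\Psi(r)\le\Lambda(A)+o(1)$.*

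*(c) If $r'$ is obtained by raising some radii in $S$ to values at most $2r_{\rm fit}$, then $\Psi(r')\le\Psi(r)+o(1)$.*

*Proof.* (a) We have $\lambda_T=\mathbb E_{w,b}\big(\mathbb E_x[\phi(w\cdot x+b)\chi_T(x)]\big)^2$. For $j\in T$, pair $x$ with its flip in coordinate $j$. This bounds the inner expectation by $|w_j|$ in absolute value. Thus $\lambda_T\le r_j^2$, which is at most $r_{\rm on}^2=o(\tau)$ if $j$ is inactive.

(b) Let $\gamma_n\ge0$ be the squared normalised Hermite coefficients of the ReLU. They sum to $1/2$ and are positive for even $n$. With $u(x)=1+\sum_jr_j^2x_j$, homogeneity gives
$$\lambda_T(r)=\sum_{n\ge0}\gamma_n\,q^{1-n}\,\mathbb E[u^n\chi_T]. \tag{5}$$
Each $\mathbb E[u^n\chi_T]$ is a polynomial in the $r_j^2$ with nonnegative coefficients. The term $n=2k$ gives $\lambda_T\ge c\prod_{j\in T}r_j^2$. For $T\in\mathcal T$ contained in $A$, this is at least $c\,r_{\rm fit}^{2k}\gg\tau$.

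(c) The coordinates with $r_j^2\in[1/d,2/d]$ contribute at least $1/M$ to $q$. By Chebyshev's inequality, their contribution to $u$ exceeds $1/(2M)$ in absolute value with probability at most $C/d$. Hence
$$\mathbb E|u/q|^n\le(1-c)^n+C/d .$$
So the terms of (5) with $n>n_0=\log^2(1/\tau)$ sum to $o(\tau)$.

Passing from $r$ to $r'$ does not decrease $\mathbb E[u^n\chi_T]$. It increases $q$ by at most $4kr_{\rm fit}^2=o(1/n_0)$. Each term with $n\le n_0$ is therefore multiplied by at least $1-o(1)$. It follows that $\tau+\lambda_T(r')\ge(1-o(1))(\tau+\lambda_T(r))$, which proves (c). ∎

### B.3 Integrating out the readout

Write $\xi=(b,W)$ and $H(x)=Wx+b\in\mathbb R^N$, and define
$$G(x,x')=\frac1N\,\phi(H(x))\cdot\phi(H(x')),\qquad e^{-F(\xi)}=\mathbb E_{a\sim\mathcal N(0,I)}\,e^{-\beta\mathcal L/2}.$$
The marginal of $\nu$ on $\xi$ is proportional to $e^{-F}\pi$.

Under $\nu$, the readout given $\xi$ is Gaussian with covariance at most $I$. Its mean $\bar a$ minimises $|a|^2+\beta\mathcal L$. Comparison with $a=0$ gives $|\bar a|^2\le\beta$.

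Let $J$ be a set of the form $S\cup\{j\}$, which includes the case $J=S$. A *$J$-fibre* is obtained by letting $r_J$ range over $[0,2]^J$ while the biases, the directions and the other radii stay fixed.

**Lemma B.3.** *With probability $1-o(1)$ over the data, the following hold.*

*(a) For each $J$ there is a union $\mathcal G_J$ of $J$-fibres with $\pi(\mathcal G_J^c)\le d^{-Q}$. On $\mathcal G_J$, the vector $r$ is regular, $\max_\mu G(x_\mu,x_\mu)\le C$, and*
$$F(\xi)=\tfrac\beta2\big(v+\Psi(r)+o(1)\big).$$

*(b) There is a set $\mathcal G_0$ with $\pi(\mathcal G_0^c)\le d^{-Q}$ on which $\mathbb E_\nu\big[\|f_\theta-f_r^*\|^2\mid\xi\big]=o(1)$.*

*Proof.* First fix a regular $r$. Let the data, the biases and the directions be random and independent.

**Step 1: The Gram matrix.** Write $e_j=g_j/|g_j|$ with standard Gaussian $g_j\in\mathbb R^N$, and put $\tilde H(x)=b+\sum_jr_jx_jg_j$. Then
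$$H(x)-\tilde H(x)=\sum_jr_j\big(\sqrt N-|g_j|\big)x_je_j .$$
The summands are independent and symmetric. W.o.p. their norms are at most $r_j\log d$. By (F4), $|H(x)-\tilde H(x)|\le C\log^2d$ w.o.p.

The $N$ coordinates of $\tilde H$ are independent Gaussian neurons with kernel $K_r$. Bernstein's inequality and $N\ge\log^8d$ now give, for fixed $x,x'$ and w.o.p.,
$$|G(x,x')-K_r(x,x')|\le C\log^{-2}d,\qquad \max_i|H_i(x)|/\sqrt N\le C\log^{-2}d. \tag{6}$$
By a union bound, (6) holds for all pairs of training inputs.

By Fubini's theorem and Markov's inequality, w.o.p. the following also holds. For all $x$ outside a set of measure $d^{-10}$, (6) is true with $x'=x$ and with every $x'=x_\mu$. On the exceptional set we use the crude bound
$$G(x,x)^{1/2}\le|b|/\sqrt N+\sum_jr_j, \tag{7}$$
whose right side is at most $Cd$ w.o.p. Hence
$$\mathbb E_xG(x,x)\le C,\qquad \max_\mu\|G(\cdot,x_\mu)-K_r(\cdot,x_\mu)\|\le C\log^{-2}d. \tag{8}$$

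**Step 2: The Gaussian integral.** We have
$$F=\tfrac12\min_a\big(|a|^2+\beta\mathcal L\big)+\tfrac12\log\det\big(I+\tfrac\beta2\nabla_a^2\mathcal L\big).$$
The log-determinant is nonnegative. Bounding it by a trace shows that it is at most $2\tau^{-1}\max_\mu G(x_\mu,x_\mu)=o(\beta)$.

By (6), the self-energy contributes at most $\epsilon|a|^2$ to $\beta\mathcal L$, where $\epsilon=C\tau^{-1}\log^{-4}d$. It changes the minimum by at most $\epsilon\beta$. By strong convexity, it moves the minimiser by a squared distance of at most $\epsilon\beta$. By (8), this changes the network by at most $C\sigma^2\epsilon\beta=o(1)$ in squared norm. We may therefore take $\iota=0$ in the minimisation.

Up to a factor $\beta$, the minimisation is then empirical ridge regression with kernel $G$. Let $\mathbf G$ be the Gram matrix. The value and the minimiser of that regression are
$$P^{-1}Y^\top\big(I+\mathbf G/(\tau P)\big)^{-1}Y\qquad\text{and}\qquad\sum_\mu c_\mu G(\cdot,x_\mu),\quad c=(\mathbf G+\tau PI)^{-1}Y .$$
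Here $|c|_1\le1/\tau$.

Replace $G$ by $K_r$. By (6) and the resolvent identity, the value changes by at most $C\tau^{-1}\log^{-2}d$. The vector $c$ changes by at most $C\tau^{-2}\log^{-2}d$ in $\ell_1$ norm. Both bounds are $o(1)$, so by (8) the minimiser also changes by $o(1)$ in $L^2$.

**Step 3: From the sample to the population.** The empirical and population ridge minimisers for $K_r$ both lie in the ball $\|g\|_{K_r}^2\le1/\tau$. Apply (F5) with $u=(P\tau^2\log d)^{1/2}$, which satisfies $\log d\ll u\ll P\tau^2$. W.o.p. the two objectives differ by $o(1)$ on this ball. By (3), this proves the formula for $F$.

The population objective at $g$ exceeds its minimum by at least $\|g-f_r^*\|^2$. So the empirical minimiser is within $o(1)$ of $f_r^*$. The fluctuation of $a$ about $\bar a$ adds at most $\sigma^2\mathbb E_xG(x,x)=o(1)$ to the mean squared distance. This proves the estimate in (b).

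**Step 4: Uniformity.** Condition on the radii outside $J$. By Lemma B.1, the whole fibre is regular except with probability $d^{-Q-3}$. Apply Steps 1–3 at each point of a grid of mesh $1/d$ in $[0,2]^J$. The grid has polynomial size.

Moving to the nearest grid point changes $H(x_\mu)/\sqrt N$, the Gram entries and the $\lambda_T$ by $O(1/d)$. The estimates in (a) therefore hold on the whole fibre.

Under the joint law of the data and the prior, each of the at most $d+1$ statements in the lemma thus fails with probability at most $2d^{-Q-3}$. Markov's inequality and a union bound finish the proof. ∎

We also need a bound on the radial force $D_j=\frac\beta2\,\partial_{r_j}\mathcal L$. The vector $\phi(H(x_\mu))/\sqrt N$ has norm $G(x_\mu,x_\mu)^{1/2}$, and its derivative in $r_j$ has norm at most one.

Given $\xi$, every unit linear form in $a$ has sub-Gaussian norm at most $C\sqrt\beta$, under both $\pi$ and $\nu$. A product of two such forms has sub-exponential norm at most $C\beta$. Differentiating $\mathcal L$ and using the triangle and Cauchy–Schwarz inequalities gives, under either conditional law,
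$$\|D_j\|_{\psi_1}\le C\beta^2\Big(1+\max_\mu G(x_\mu,x_\mu)^{1/2}\Big). \tag{9}$$

### B.4 Two path inequalities

Fix $0\le m\le\ell$ and $\varepsilon>0$. Define
$$\mathcal U=\{\mathrm{Act}\text{ is not }m\text{-closed}\}\ \cup\ \{\Psi(r)\ge\Lambda(\mathrm{Act})+\varepsilon\},$$
$$\mathcal B=\{|\mathrm{Act}\cap(S\setminus A_m)|\le m\},\qquad \mathcal D_j=\mathcal B\cap\{r_j>r_{\rm off}\}\quad(j\notin A_m).$$
The sets $\mathcal B$ and $\mathcal D_j$ are open.

On $\mathcal B$, any $T\in\mathcal T$ contained in $\mathrm{Act}$ has $|T\setminus A_m|\le m$, and so is contained in $A_m$. Thus
$$\Lambda(\mathrm{Act})=\Lambda(\mathrm{Act}\cap A_m)\quad\text{on }\mathcal B. \tag{10}$$

**Lemma B.4.** *Suppose the data satisfy Lemma B.3.*

*(a) If (4) holds, then every $g$ in the domain of $\mathcal E$ satisfies*
$$\int_{\mathcal G_S\cap\,\mathcal U}g^2\,d\nu\le o(1)\int g^2\,d\nu+Nd^{\alpha m+o(1)}\,\mathcal E(g).$$

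*(b) Let $j\notin A_m$ and $J=S\cup\{j\}$. Every $g$ in the form closure of $C_c^\infty(\mathcal D_j)$ satisfies*
$$\int_{\mathcal G_J}g^2\,d\nu\le Nd^{o(1)}\,\mathcal E(g).$$

*Proof.* By density, take $g$ smooth with compact support. In part (a), put $J=S$.

**Step 1: Reduction to a fibre.** Let $\bar g=\mathbb E_\nu[g\mid\xi]$. The Gaussian Poincaré inequality in $a$ gives
$$\int(g-\bar g)^2d\nu\le\mathcal E(g). \tag{11}$$
Differentiating the conditional expectation gives
$$\partial_{r_i}\bar g=\mathbb E_\nu[\partial_{r_i}g\mid\xi]-\mathrm{Cov}_\nu(g,D_i\mid\xi).$$
Since $|\partial_{r_i}g|\le\sqrt N\,|\nabla g|$, inequalities (9) and (11) imply
$$\sum_{i\in J}\int_{\mathcal G_J}(\partial_{r_i}\bar g)^2d\nu\le C(N+\beta^4)\,\mathcal E(g)\le CN\,\mathcal E(g). \tag{12}$$

On each fibre in $\mathcal G_J$, Lemma B.3 shows that the marginal of $\nu$ is within a factor $d^{o(1)}$ of a constant multiple of
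$$\tilde\nu(dr_J)=e^{-\beta\Psi(r)/2}\prod_{i\in J}p(r_i)\,dr_i .$$
It suffices to bound $\bar g$ in terms of its radial derivatives under $\tilde\nu$. We then integrate over the fibres and use (11) and (12).

**Step 2: Raising radii.** Call a radius *low* if it lies in $[0,r_{\rm on})$, *middle* if it lies in $[r_{\rm on},r_{\rm fit})$, and *high* otherwise. Classifying the radii in $S$ splits the fibre into $3^k$ cells, which we treat separately.

Fix a cell and a set $R\subseteq S$ of low or middle coordinates, $n$ of which are low. For $i\in R$, draw $r_i'$ independently from $p$ conditioned on $I'=[r_{\rm fit},2r_{\rm fit}]$. Starting at $r$, raise these coordinates to their new values one at a time, and call the endpoint $r'$. By Cauchy–Schwarz,
$$\bar g(r)^2\le2\bar g(r')^2+C\sum_{i\in R}\int_{\text{segment }i}(\partial_{r_i}\bar g)^2. \tag{13}$$

Let $I_i$ be the range of $r_i$ in the cell. Put $\alpha_i=\alpha$ for a low coordinate and $\alpha_i=0$ for a middle one. We claim that
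$$\frac{p(I_i)}{p(I')}\le d^{\alpha_i+o(1)},\qquad p\big(I_i\cap[0,z]\big)\le d^{\alpha_i+o(1)}p(z)\quad(0<z\le1). \tag{14}$$
By Lemma B.1, $p=d^{-\alpha+o(1)}$ on $[r_{\rm on},1]$. This gives the first bound, and the second for middle coordinates. For a low coordinate, use unimodality. Below the mode, $p([0,z])\le p(z)$. Above the mode, $p(z)\ge p(1)\ge cd^{-\alpha}$.

Integrate (13) against $\tilde\nu(dr_J)$ and average over $r'$. At a point of the path, the weights are as follows.

- A coordinate that has not moved has weight at most $p$.
- A coordinate that has moved has weight at most $d^{\alpha_i+o(1)}p$, by the first bound in (14).
- The moving coordinate passes through $z$ with weight at most $d^{\alpha_i+o(1)}p(z)$, by the second bound.
- By Lemma B.2(c), $e^{-\beta\Psi(r)/2}$ is at most $d^{o(1)}$ times the value of $e^{-\beta\Psi/2}$ at that point.

Consequently, if $\Psi(r')\le\Psi(r)-\Delta+o(1)$ for all starting points in a subset $E$ of the cell, then
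$$\int_E\bar g^2d\tilde\nu\le d^{\alpha n+o(1)}\Big(d^{-\zeta\Delta/2}\int\bar g^2d\tilde\nu+\sum_{i\in J}\int(\partial_{r_i}\bar g)^2d\tilde\nu\Big). \tag{15}$$

**Step 3: Part (a).** The set $\mathrm{Act}\cap S$ is constant on a cell. Suppose first that some $T\in\mathcal T$ has $1\le|T\setminus\mathrm{Act}|\le m$. Let $R$ consist of $T\setminus\mathrm{Act}$ and all middle coordinates. Then $n\le m$. By Lemma B.2(a) and (b), we may take $\Delta=\hat y_T^2$ on the whole cell. By (4), $\alpha n<\zeta\Delta/2$.

In any other cell, let $E$ be its intersection with $\mathcal U$, and let $R$ consist of the middle coordinates. Then $n=0$, and Lemma B.2(b) allows $\Delta=\varepsilon$.

In both cases the coefficient of $\int\bar g^2d\tilde\nu$ in (15) is at most $d^{-c}$. This proves (a).

**Step 4: Part (b).** Start from a point of $\mathcal D_j$, with active set $\mathrm{Act}$. Raise the middle coordinates that belong to $A_m$, so that $n=0$. Then add one more segment, which lowers $r_j$ to $r_{\rm off}$. The function $\bar g$ vanishes at the endpoint.

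On the added segment, Lemma B.2(b), equation (10) and Lemma B.2(a) give
$$\Psi\le\Lambda(\mathrm{Act}\cap A_m)+o(1)=\Lambda(\mathrm{Act})+o(1)\le\Psi(r)+o(1).$$
The coordinate $r_j$ passes through $z\ge r_{\rm off}$ with weight at most $p([z,2])\le2p(z)$, because $p$ decreases there. The calculation of Step 2 therefore gives (15) with $n=0$ and without the first term. This proves (b). ∎

### B.5 Simultaneous activations are rare

We first bound the law of the process. Under $\pi$, both $\mathbb Ef_\theta(x)^2$ and the expected self-energy are at most $C\sigma^2=o(1)$. Hence $\mathcal L(\theta_0)-\mathbb EY^2\to0$ in probability.

For a suitable sequence $\epsilon_d\to0$, the event $\{\mathcal L\le\mathbb EY^2+\epsilon_d\}$ therefore has prior probability $1-o(1)$, with probability $1-o(1)$ over the data. From now on, fix such data that also satisfy Lemma B.3, and condition $\theta_0$ on this event. This changes the law of the trajectory by $o(1)$ in total variation.

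Let $Z=\int e^{-\beta\mathcal L/2}d\pi$, so that $d^{-\zeta}\le Z\le1$. The initial density satisfies $h_0\le Z\,d^{\zeta\mathbb EY^2/2+o(1)}$. By (F1), at every time $u$,
$$\mathrm{Law}(\theta_u)\le d^{\zeta\mathbb EY^2/2+o(1)}\,e^{-\beta\mathcal L/2}\,\pi,\qquad \mathrm{Law}(\theta_u)\le d^\zeta\nu\le d^{2\zeta}\pi. \tag{16}$$

Consider a deterministic time window of length $2w$, with $w\le Nd^s$, and a level $z_0\in[r_{\rm off},r_{\rm on})$. Say that coordinate $j$ *climbs* if, within the window, $r_j$ reaches $r_{\rm on}$ after one of the following:

- being at most $z_0$ at the start of the window, or
- being at most $r_{\rm off}$ at some time in the window.

**Lemma B.5.** *For a fixed set $R$ of at most $k$ coordinates,*
$$\mathbb P(\text{every }j\in R\text{ climbs})\le\Big[d^{o(1)}\big(z_0^{2\alpha+2}+d^{-\alpha}w/N\big)\Big]^{|R|}+d^{-s-2}.$$

*Proof.* By Itô's formula,
$$dr_j=\frac1N\big[(\log p)'(r_j)-D_j\big]dt+\sqrt{2/N}\,dB_j .$$
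The $B_j$ are independent Brownian motions, because they come from different columns.

**Step 1: Truncating the force.** Put $D=\log^4d=1/r_{\rm on}$. By (9) and Lemma B.3, $\pi(|D_j|>D)\le2d^{-Q}$. By (7) and (9), $\mathbb E_\pi D_j^4\le C\beta^8d^4$. On the window, define
$$\tilde B_j=B_j-(2N)^{-1/2}\int D_j\mathbf 1\{|D_j|>D\}\,dt .$$
By (16) and Cauchy–Schwarz, the expected squared drift, summed over $j\in R$ and integrated over the window, is at most
$$d^{s+2\zeta+3-Q/2}=d^{-2s-7}.$$
By (F3), the law of $(\tilde B_j)_{j\in R}$ is within $d^{-s-2}$ of Wiener measure in total variation. In terms of $\tilde B_j$, the drift of $r_j$ is at most $N^{-1}[(\log p)'(r_j)+D]$.

**Step 2: Comparison.** Let $z_j$ start at $z_0$ and solve
$$dz_j=\frac1N\big[(\log p)'(z_j)+D\big]dt+\sqrt{2/N}\,d\tilde B_j,$$
reflected upwards at $r_{\rm off}$ and stopped at $r_{\rm on}$. It is a function of $\tilde B_j$ alone.

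The noise cancels in $r_j-z_j$, and $(\log p)'$ is locally Lipschitz. Gronwall's inequality for $(r_j-z_j)_+$ shows that once $r_j\le z_j$, this order persists until $z_j$ is stopped. So if $j$ climbs, then $z_j$ reaches $r_{\rm on}$ within the window. Under Wiener measure, these events are independent over $j$.

**Step 3: The hitting probability.** Put $\tilde p(z)=p(z)e^{Dz}$, which is comparable to $p$ on $[r_{\rm off},r_{\rm on}]$. Define
$$\Gamma(z)=\int_{r_{\rm off}}^z\frac1{\tilde p(u)}\int_{r_{\rm off}}^u\tilde p(u')\,du'\,du .$$
The generator of $z_j$ maps $\Gamma$ to the constant $1/N$, and $\Gamma'(r_{\rm off})=0$. By optional stopping, the hitting probability is at most
$$\frac{\Gamma(z_0)+2w/N}{\Gamma(r_{\rm on})}.$$
Lemma B.1 gives $\Gamma(z_0)\le Cd^\alpha z_0^{2\alpha+2}$ and $\Gamma(r_{\rm on})\ge cd^\alpha r_{\rm on}^{2\alpha+2}=d^{\alpha-o(1)}$. The lemma follows. ∎

### B.6 The learning curve and the critical noise

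*Proof of Theorem 4.2.*

**Step 1: Every available leap has been taken.** By (F1) and (16), there is a time $t'\in[t,\,t(1+\log^{-2}d)]$ at which $g=\sqrt{h_{t'}}$ satisfies
$$\mathcal E(g)\le C\log^3d\,/\,t .$$
Apply (F2) with $\epsilon=1/\log d$. By (16), $\|h_0\|_{1+\epsilon}\le C$, so $\|h_t-h_{t'}\|_1\le C/\log d$. It therefore suffices to bound probabilities at time $t'$, when the law is $g^2\nu$.

Since $s>\alpha m$, Lemma B.4(a) and (16) give
$$\mathbb P(\theta_t\in\mathcal U)\le o(1)+d^{\alpha m-s+o(1)}+d^{2\zeta-Q}=o(1). \tag{17}$$

Next let $E=\{\xi\in\mathcal G_0,\ \|f_\theta-f_r^*\|^2>\varepsilon\}$. By Lemma B.3(b), $\nu(E\mid\xi)=o(1)$ uniformly in $\xi$. By (11),
$$\int_Eg^2d\nu\le2\int\bar g^2\,\nu(E\mid\xi)\,d\nu+2\mathcal E(g)=o(1).$$
The complement of $\mathcal G_0$ is negligible by (16). Thus
$$\|f_{\theta_t}-f^*_{r(t)}\|\to0\quad\text{in probability}. \tag{18}$$
The proof of (18) uses neither (4) nor the exclusion of special values of $s$.

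**Step 2: Useless coordinates switch off quickly.** Choose $0<\delta<\min\{s,\alpha-1\}$. If $m<\ell$, also require
$$s+(m+1)\delta<\alpha(m+1).$$
Split $[0,t]$ into $\lceil d^{s-\delta}\rceil$ intervals of equal length $w\asymp Nd^\delta$.

For $j\notin A_m$, let $u_\cdot$ be the survival probability in $\mathcal D_j$, as in (F1). It takes values in $[0,1]$, and $\nu(\mathcal G_J^c)\le d^{\zeta-Q}$. So at every positive time, Lemma B.4(b) gives
$$\int u^2d\nu\le Nd^{o(1)}\mathcal E(u)+d^{\zeta-Q}.$$
By (F1) and Gronwall's inequality,
$$\int u_w^2\,d\nu\le\exp(-d^{\delta/2})+d^{\zeta-Q}.$$
By (16), the process spends a given interval entirely in $\mathcal D_j$ with probability at most $d^\zeta(2d^{\zeta-Q})^{1/2}$.

There are at most $d^{s+1}$ pairs of an interval and a coordinate. By the choice of $Q$, the following holds with probability $1-o(1)$:

> $(*)$ In every interval that the process spends entirely in $\mathcal B$, each $j\notin A_m$ has $r_j\le r_{\rm off}$ at some time.

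**Step 3: No larger leap occurs.** If $m=\ell$, then $\mathcal B$ is the whole space. Otherwise, let $t_{\rm e}$ be the exit time from $\mathcal B$. At that time, some $m+1$ coordinates of $S\setminus A_m$ are active.

With probability $1-o(1)$, all radii in $S$ are initially at most $d^{-1/4}$. Lemma B.5, with $z_0=d^{-1/4}$ and single coordinates, then gives $\mathbb P(t_{\rm e}\le w)=o(1)$.

Suppose $w<t_{\rm e}\le t$, and choose $i\ge0$ with $(i+1)w<t_{\rm e}\le(i+2)w$. The process spends $[iw,(i+1)w]$ in $\mathcal B$. On the event $(*)$, all $m+1$ coordinates therefore climb in the window $[iw,(i+2)w]$.

Apply Lemma B.5 with $z_0=r_{\rm off}$, and sum over the windows and the subsets of $S$. The probability is at most
$$Cd^s\Big(d^{(m+1)(\delta-\alpha)+o(1)}+d^{-s-2}\Big)=o(1).$$
This proves part 3.

**Step 4: The state at time $t$.** Suppose $(*)$ and part 3 hold. A coordinate $j\notin A_m$ that is active at time $t$ must then have climbed in the window $[t-w,t+w]$. By Lemma B.5, the probability that some coordinate does so is at most
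$$d^{1+\delta-\alpha+o(1)}+d^{-s-1}=o(1).$$
Hence $\mathrm{Act}(\theta_t)\subseteq A_m$ with probability $1-o(1)$. By (17), $\mathrm{Act}(\theta_t)$ is also $m$-closed, so it equals $A_m$. This proves part 1.

By (17) again, $\Psi(r(t))\le\Lambda(A_m)+\varepsilon$. By Lemma B.2(a), the terms with $T\not\subseteq A_m$ contribute $\Lambda(A_m)-o(1)$ to $\Psi$, and $o(1)$ to $f_r^*$. Therefore
$$\|f_r^*-y_{A_m}\|^2\le\sum_{T\in\mathcal T,\,T\subseteq A_m}\frac{\tau\,\hat y_T^2}{\tau+\lambda_T}+o(1)\le\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, (18) gives part 2. ∎

*Proof of Theorem 4.3.* The first statement is Theorem 4.2 with $\ell=k$.

For the second, note that $\mathbb EY^2=\hat y^2+v$. We have $F\ge0$ everywhere, and $F\ge\beta v/2-o(\beta)$ on $\mathcal G_S$. Integrating out $a$ in the first bound of (16), and then using Lemma B.1, gives
$$\mathbb P\big(S\subseteq\mathrm{Act}(\theta_t)\big)\le d^{\zeta\hat y^2/2+o(1)}\,\pi(S\subseteq\mathrm{Act})+d^{\zeta-Q}\le d^{\zeta\hat y^2/2-\alpha k+o(1)}+d^{\zeta-Q}.$$
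The right side tends to zero. When $S\not\subseteq\mathrm{Act}$, we have $\lambda_S\le r_{\rm on}^2=o(\tau)$, so $\|f_r^*\|=o(1)$. Now apply (18). ∎

### B.7 Sample sizes and discretisation

*Proof of Corollary 4.4.*

**Continuous time.** Suppose the claim fails. Then for each integer $n$, the constants $\tau=1/n$ and $C=n^3$ fail in arbitrarily large dimensions. Choose such a dimension $d_n\ge e^{n^2}$. Along this sequence, Assumption 4.1 holds. This contradicts Theorem 4.2.

**Discrete time.** Apply the continuous-time claim with $\varepsilon/2$. It remains to show that the Euler scheme is within $o(1)$ of the diffusion in total variation. We may start both from the conditioned initial law of B.5.

Let $\eta\le1$ be the step size, and let $\underline u$ be the last grid time before $u$. The diffusion obeys the Euler recursion driven by
$$B-\frac1{\sqrt2}\int\big(\nabla U(\theta_u)-\nabla U(\theta_{\underline u})\big)\,du .$$
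By (F3), it suffices to make the expected squared drift, integrated over $[0,t]$, tend to zero.

By (16), all moments of $|\theta_u|$ and $|\nabla U(\theta_u)|$ of fixed order are $d^{O(1)}$. Hence
$$\mathbb E|\theta_u-\theta_{\underline u}|^4\le d^{O(1)}\eta^2 .$$
Under $\pi$, each preactivation has density at most one, because of its Gaussian bias. Split according to whether a preactivation is within $\eta^{1/4}$ of zero, and use (16). The probability that some training preactivation has different signs at times $\underline u$ and $u$ is then at most $d^{O(1)}\eta^{1/4}$.

When all signs agree, $\nabla\mathcal L$ is the same polynomial of degree three at both points. The map $\nabla U_0$ is $d^{O(1)}$-Lipschitz. Cauchy–Schwarz now gives
$$\mathbb E\,|\nabla U(\theta_u)-\nabla U(\theta_{\underline u})|^2\le d^{O(1)}\eta^{1/8}.$$
Since $t=d^{O(1)}$, a polynomially small step size suffices. ∎

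*Proof of Proposition 3.1.* Let $X$ be the $P\times d$ matrix of training inputs, and let $x$ be a fresh input. Given the data, the law of $\theta_t$ is invariant under orthogonal maps of the input space that fix the rows of $X$. Two points of the hypercube with the same value of $Xx$ differ by such a map. So the conditional law of $f_{\theta_t}(x)$ depends on $x$ only through $Xx$.

Since $x$ is independent of the data, the data-processing inequality gives
$$I\big(x_S;f_{\theta_t}(x)\big)\le I(x_S;Xx\mid X).$$

Take $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. By symmetry, each has the same conditional mutual information with $Xx$ as $S$ does. The blocks of $x$ are independent, so these informations sum to at most the entropy of $Xx$ given $X$. That entropy is at most $P\log(d+1)$. Therefore
$$I\big(x_S;f_{\theta_t}(x)\big)\le\frac{P\log(d+1)}{\lfloor d/k\rfloor}=o(1).$$

By Pinsker's inequality, the pair $(y(x),\bar f(x))$ is within $o(1)$ in total variation of an independent pair with the same marginals. Both entries lie in $[-1,1]$, so $\mathbb E\|\bar f-y\|^2\ge\mathrm{Var}(y)-o(1)$. Finally, clipping cannot increase the error, because $|y|\le1$. ∎
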